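\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neurons Cannot Be Hidden:\\ Smoothed Agnostic Learning of Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the labels are arbitrary, matching the error of even one neuron to within $\epsilon$ on Gaussian inputs is believed to take time $d^{\poly(1/\epsilon)}$. We show that this hardness needs noise that is tuned to the exact values of the output weights. Our tool is a sequence of low-rank \emph{filters} on tensors, which are alternately corrected and tested against the data, and which depend so gently on the output weights that no fixed noise can track them. We obtain three results.
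\begin{enumerate}
\item Let $g$ be \emph{any} function and $w$ any unit vector. For all $a\in[-1,1]$ outside a set of measure $\delta$, random examples of $g(x)+a\,\relu(\ip wx)$ with bounded fourth moment suffice to compute a list containing an $\epsilon$-approximation of $w$, in time $\poly(d/\delta)\cdot(1/\epsilon)^{O(\log\log(1/\epsilon))}$.
\item Let an adversary choose a two-layer $\relu$ network of width $k$, with arbitrary directions, biases and signs, together with arbitrary input-dependent noise. If the output weights are then perturbed at scale $1/\rho$, a two-layer network with error $\OPT+\epsilon$ can be learned in time $\poly(d,k,\rho)\cdot(1/\epsilon)^{O(\log\log(1/\epsilon))}$.
\item For every halfspace and every pattern of label noise, the error of that halfspace can be matched to within $\epsilon$ in the time of item 1, at all noise strengths in $[1/2,1]$ outside a set of measure $\delta$.
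\end{enumerate}
\end{abstract}

\section{Introduction}

Two-layer networks represent large classes of functions with few units \cite{Bar93}. Bresler and Nagaraj \cite{BN20} sharpened such results by letting each group of units correct the error left by the previous groups, and argued that representation theorems should come with training guarantees. Their own guarantees keep the hidden layer at its random initial value, which costs $d^{O(q)}$ units for a polynomial of degree $q$. Random features cannot efficiently learn even a single neuron \cite{YS19}, so the hidden units have to be found from the data. This paper asks when they can be found if the network explains only part of the labels. Throughout, the inputs are standard Gaussian in $\RR^d$.

\paragraph{Learning Two-Layer Networks.}
Most algorithms assume that the labels come from a network. Bias-free networks of width $k$ can then be learned in time $(dk/\epsilon)^{O(k)}$ \cite{DK24}. Polynomial time is ruled out for correlational queries \cite{DKKZ20}, and, in the presence of slight noise, under lattice assumptions \cite{LZZ25}. It becomes possible if the hidden weights are non-degenerate or randomly perturbed \cite{ATV21}, although perturbation does not help for three nonlinear layers \cite{DSV23}. Following the implicit moment method of \cite{LL22,DK25}, recent work gives polynomial time for bias-free networks with positive output weights \cite{Zhe26,DDWZ26}, or with a constant number of negative ones \cite{LY27}. The paper \cite{Zhe26} also has guarantees for arbitrary labels, again relative to positive bias-free networks.

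\paragraph{Agnostic Learning.}
With arbitrary labels, the natural goal is error $\OPT+\epsilon$, where $\OPT$ is the error of a reference network. Polynomial regression attains this in time $d^{\poly(1/\epsilon)}$ \cite{KKMS08}. Already for one $\relu$ or one halfspace, this much time is necessary for statistical query algorithms \cite{DKZ20,GGK20} and under subexponential hardness of learning with errors \cite{DKR23}. The smoothed model of \cite{CKKMS24} relaxes the benchmark in order to handle more input distributions, and its running times still have $\poly(1/\epsilon)$ in the exponent.

We use smoothed analysis \cite{ST04} in a weak form. The adversary picks the network and the noise, and then only the $k$ output weights are perturbed. The perturbation may be far smaller than $\epsilon$, say $(dk)^{-10}$, and the noise may be far larger than the network. We show that error $\OPT+\epsilon$ is then attainable in time polynomial in $d$ and $k$ and almost polynomial in $1/\epsilon$ (Theorem~\ref{thm:net}). The running time is polynomial whenever $\epsilon\ge d^{-O(1/\log\log d)}$. No separation, rank or sign condition is needed. To our knowledge the result is new even for $k=1$. For a halfspace it is enough to perturb the overall strength of the noise (Theorem~\ref{thm:half}).

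\paragraph{Finding a Single Neuron.}
Both results come from a list-recovery theorem (Theorem~\ref{thm:find}): a neuron with a generic coefficient can be found whatever fixed function is added to it. This is an analogue for neurons of the Goldreich--Levin theorem \cite{GL89}, with random examples in place of queries. The closest result in spirit is that of Kalai, Samorodnitsky and Teng \cite{KST09}, who find heavy Fourier coefficients from random examples when a product distribution on the cube is perturbed. In our setting the input distribution is not perturbed and there is no preferred basis.

We do not obtain fully polynomial dependence on $1/\epsilon$, and we leave the removal of the $\log\log$ open. The degrees of our polynomials are large, and the hidden layer is found by a spectral method rather than by gradient descent.

\subsection{Filters and Their Correction}
The $n$-th Hermite tensor of $g+a\sigma(\ip w\cdot)$ is that of $g$ plus $a\hat\sigma_nw^{\otimes n}$. We need $n$ larger than $\epsilon^{-2}$, so these tensors cannot be written down. As in \cite{LL22,DK25}, we maintain a low-rank operator that nearly preserves $w^{\otimes n}$, and use it to read a small part of a tensor of higher order. That part is used to bring the rank down again after $n$ has been increased.

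Flatten the tensor of order $2n$ into a matrix $B_0+ac\,uu^\top$, where $u=w^{\otimes n}$. Spectral averaging \cite{Weg81,SW86} says that, whatever $B_0$ is, $u$ is close to the span of the eigenvectors with non-negligible eigenvalues for most $a$. The obstacle is that we see this matrix only through an operator that was computed from the data, and so depends on $a$. The visible part of $B_0$ could then cancel the neuron for every $a$. Our main task is to limit this feedback.

\paragraph{Overview of Proof Strategy.}
\begin{enumerate}
\item We replace projections by \emph{filters}, which are matrices $0\preceq Q\preceq I$, and we measure changes in $I-Q$ multiplicatively.
\item A \emph{correction} step approximates the error of one filter using a second filter, so that the errors multiply as in \cite{BN20}. It squares the loss on $w^{\otimes n}$ but increases the sensitivity to $a$ by only a constant factor (Lemma~\ref{lem:correct}).
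\item A smooth \emph{test} against the data brings the rank back to a fixed polynomial without amplifying changes in the filter (Lemma~\ref{lem:test}).
\item Spectral averaging survives for a filter that moves with $a$, at a cost proportional to the length of its path (Lemma~\ref{lem:average}). This length grows by a logarithmic factor each time $n$ doubles, which is the source of the $\log\log$.
\item We extract $w$ from the last filter by sampling (Lemma~\ref{lem:decode}).
\end{enumerate}

\subsection{The Smoothed Agnostic Model}\label{sec:model}
An adversary fixes unit vectors $w_1,\dots,w_k\in\RR^d$, biases $b_1,\dots,b_k\in\RR$, and any joint law of $(x,\zeta)\in\RR^d\times\RR$ with $x\sim\mathcal N(0,I_d)$. Output weights $a_1,\dots,a_k\in[-1,1]$ are then drawn once, independently, from densities bounded by $\rho\ge1$. For example, $a_j$ may be uniform on an interval of length $1/\rho$ chosen by the adversary. The learner sees independent copies of $(x,y)$, where
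\[
y=\sum_{j=1}^ka_j\relu(\ip{w_j}x-b_j)+\zeta .
\]
We normalize by assuming $\E y^4\le1$ for all possible $a$. The benchmark is
\[
\OPT=\min_{c\in\RR,\ \|\alpha\|_1\le1}\ \E\Big(y-c-\sum_{j=1}^k\alpha_j\relu(\ip{w_j}x-b_j)\Big)^2 .
\]
Thus $\OPT\le\E\zeta^2$ if $\|a\|_1\le1$. Other scales are handled by dividing $y$ by a constant. The noise may depend on $x$, on the hidden layer and on the densities of the $a_j$. It may not depend on their realized values, since it could then undo the perturbation.

\subsection{Preliminaries and Notation}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm. Let $h_n$ be the orthonormal Hermite polynomials, and let $\hat\sigma_n=\E\,\sigma(z)h_n(z)$ with $z\sim\mathcal N(0,1)$. Call $\sigma\in L^2$ \emph{$\gamma$-regular} if for all $n\ge1$
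\[
|\hat\sigma_n|\le1\qquad\text{and}\qquad\max(|\hat\sigma_{2n}|,|\hat\sigma_{2n+1}|)\ge\gamma/n^2 .
\]
Two consecutive degrees are used because a bias can make either one vanish, as noted in \cite{ATV21}.

\begin{lemma}\label{lem:regular}
The functions $\relu(z-b)$ and $\sign(z-b)$ are $(e^{-b^2}/20)$-regular.
\end{lemma}

For $f\in L^2$, let $T_n(f)$ be the symmetric tensor with $\ip{T_n(f)}{v^{\otimes n}}=\E f(x)h_n(\ip vx)$ for all unit $v$. We use the standard facts that $\|T_n(f)\|\le\|f\|_2$, that $T_n(f)=\E\nabla^nf/\sqrt{n!}$ for polynomials, and that $T_n(\sigma(\ip w\cdot))=\hat\sigma_nw^{\otimes n}$ for unit $w$.

The Thompson distance \cite{Tho63} between positive semidefinite matrices is the least $\eta\ge0$ with $e^{-\eta}Y\preceq Y'\preceq e^{\eta}Y$. A smooth path of such matrices has \emph{speed at most $L$} at a point if $-LY\preceq\dot Y\preceq LY$ there. In that case
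\begin{equation}\label{eq:cs}
|z^\top\dot Yz'|\le L\,\|Y^{1/2}z\|\,\|Y^{1/2}z'\|
\end{equation}
for all real or complex $z,z'$. For a family of matrices, distance and speed mean the maximum over the family. We need two facts.
\begin{itemize}
\item[(F1)] Neither distance nor speed is increased by sums, inverses, the maps $Y\mapsto Y\otimes I$ and $Y\mapsto VYV^\top$ with $V$ fixed, or the geometric mean $Y\#Y'=Y^{1/2}(Y^{-1/2}Y'Y^{-1/2})^{1/2}Y^{1/2}$. The last case holds because $\#$ is homogeneous and monotone in both arguments \cite{KA80}.
\item[(F2)] A smooth map on a convex domain that multiplies speeds by at most $D$ multiplies distances $\eta\le1$ by at most $2D$. Indeed, the segment between two matrices at distance $\eta$ has speed at most $e^\eta-1\le2\eta$, and distance is at most the integral of speed.
\end{itemize}

A \emph{filter of order $n$} is a symmetric operator $Q$ on $(\RR^d)^{\otimes n}$ with $0\preceq Q\preceq I$. \emph{The speed of a filter, and the distance $\dist(Q,Q')$ between filters, always refer to $I-Q$ and $I-Q'$.} Given the unit vector $w$ that we seek, put
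\[
\loss(Q)=\ip{w^{\otimes n}}{(I-Q)w^{\otimes n}} .
\]

\subsection{Model of Computation}
We count operations on real numbers, and allow Gaussian sampling and exact eigendecomposition of matrices at polynomial cost. A \emph{train} \cite{Ose11} is a tensor given in the form $Z_{i_1\dots i_n}=\Gamma_1(e_{i_1})\cdots\Gamma_n(e_{i_n})$, where the $\Gamma_l$ are linear matrix-valued maps on $\RR^d$. Its \emph{bond dimension} is the largest dimension of these matrices. Linear combinations, tensor products, contractions over initial or final factors, and inner products of trains take polynomial time. An operator is \emph{explicit} if it is given as $\sum q_{\alpha\beta}Z_\alpha Z_\beta^\top$ with trains $Z_\alpha$. Its eigendecomposition can be computed from $q$ and the Gram matrix of the $Z_\alpha$. The \emph{size} of such an object is the number of stored reals.

The search for neurons uses the samples only through the next lemma. The estimator is a discretized iterated It\^o integral \cite{Ito51}. It avoids the factor $2^{O(n)}$ in the running time of \cite{DK25}.

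\begin{lemma}\label{lem:estimate}
Let $\E y^4\le1$ and $f(x)=\E[y\mid x]$. Given a train $Z$ of order $n$ with $\|Z\|\le1$, one can estimate $\ip{T_n(f)}Z$ to within $\tau$, with probability $1-\delta$, using samples and time polynomial in the size of $Z$, $1/\tau$ and $1/\delta$.
\end{lemma}

\subsection{Organization}
Section~\ref{sec:find} proves the list-recovery theorem, and Section~\ref{sec:learn} states its consequences for learning. All lemmas are proved in Appendix~\ref{app:lemmas}, and the learning theorems in Appendix~\ref{app:thms}.

\section{Finding a Neuron}\label{sec:find}

\begin{theorem}\label{thm:find}
There are a universal constant $C$ and an algorithm with the following property. Given $d\ge1$, $\gamma,\delta\in(0,1)$ and $\epsilon\in(0,1/16]$, the algorithm uses at most
\[
N=\Big(\frac d{\gamma\delta}\Big)^{C}\Big(\frac1\epsilon\Big)^{C\log\log(1/\epsilon)}
\]
samples and operations and outputs a list of unit vectors. For every $g\in L^2$, unit vector $w$ and $\gamma$-regular $\sigma$, there is a set $\mathcal E\subset[-1,1]$ of Lebesgue measure at most $\delta$ such that the following holds. If $a\in[-1,1]\setminus\mathcal E$ and the samples satisfy
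\[
x\sim\mathcal N(0,I_d),\qquad\E y^4\le1,\qquad\big\|\E[y\mid x]-g(x)-a\sigma(\ip wx)\big\|_2\le1/N,
\]
then with probability at least $1-\delta$ the list contains a vector $v$ with $\|v-w\|\le\epsilon$.
\end{theorem}

\begin{remark}
The exceptional set is necessary, because $g$ may cancel the neuron for one value of $a$. The list is necessary, because $g$ may contain neurons of its own. The algorithm is not told $\sigma$.
\end{remark}

The rest of this section proves the theorem in six steps. We use a small number $\xi$ and a final order $t=2^S$, and we put
\[
\lambda=\xi^8,\qquad K=4/\lambda^2,\qquad\Lambda=2^{14}\log(3/\lambda).
\]
In Step 6 we choose $\xi$ and $t$ so that
\begin{equation}\label{eq:params}
t\ge700\,\epsilon^{-2}\log(8K),\qquad\xi\le\min\big(10^{-5}t^{-16},\ \gamma\delta/d,\ \Lambda^{-S}\big).
\end{equation}

\paragraph{Step 1: Extending and correcting filters.}
This step does not use the data. It rests on the fact that a product of any number of filters moves at most twice as fast as its factors.

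\begin{lemma}\label{lem:product}
Let $Q_1,\dots,Q_p$ be filters of the same order, with speeds at most $L$ and losses at most $\mu$. Let $V=Q_p\cdots Q_1$. Then the filter $V^\top V$ has speed at most $2L$ and loss at most $2p^3\mu$.
\end{lemma}

Let $n=2^j$, and let $F_0,\dots,F_{j-1}$ be filters of orders $1,2,4,\dots,n/2$. Their \emph{extension} is the following family $(Q_m)_{1\le m\le n}$, with $Q_m$ of order $m$. Let $s=2^i$ be the largest power of two not exceeding $\min(m,n/2)$, so that $s\le m\le2s$. Put
\[
Q_m=V^\top V,\qquad V=(I\otimes F_i)(F_i\otimes I),
\]
where each identity acts on $m-s$ factors.

\begin{lemma}\label{lem:extend}
If the $F_i$ have speeds at most $L$, losses at most $\mu$ and ranks at most $r$, then the $Q_m$ have speeds at most $2L$, losses at most $16\mu$ and traces at most $r^2$. If the $F_i$ are explicit, then explicit $Q_m$ can be computed in polynomial time.
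\end{lemma}

Next let $(Q_m)_{1\le m\le n}$ be any family of filters of orders $1,\dots,n$. Starting from $V_0=V_0'=1$, apply them to longer and longer prefixes, and to longer and longer suffixes:
\begin{align*}
V_m&=Q_m(V_{m-1}\otimes I_d),&P_m&=V_m^\top V_m,&D_m&=P_{m-1}\otimes I_d-P_m,\\
V'_m&=Q_m(I_d\otimes V'_{m-1}),&P'_m&=V_m'^\top V'_m,&D'_m&=I_d\otimes P'_{m-1}-P'_m .
\end{align*}
The error of $P_m$ telescopes as $I-P_m=\sum_{i\le m}D_i\otimes I$. We approximate this error by replacing each identity with a suffix filter. The \emph{correction} of the family is
\[
Q_m^+=P_m+\sum_{i=1}^mD_i\otimes P'_{m-i}.
\]
For nested projections, this is the form of the projector onto a tangent space of the manifold of trains \cite{LOV15}.

\begin{lemma}\label{lem:correct}
If the $Q_m$ have speeds at most $L$, losses at most $\mu$ and ranks at most $r$, where $r\ge1$, then the $Q_m^+$ are filters with speeds at most $4L$, losses at most $4n^6\mu^2$ and ranks at most $ndr^2$. If the $Q_m$ are explicit, then explicit $Q_m^+$ can be computed in polynomial time. Their size is $\poly(n,d,r)$, whatever the size of the input.
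\end{lemma}

\paragraph{Step 2: Testing a filter.}
Let $Q$ be a filter of order $n$, let $B$ be a symmetric operator on the same space, and let $u=w^{\otimes n}$. Define
\begin{gather*}
M=I+\lambda^{-4}(I-Q),\qquad A=M^{-1/2}BM^{-1/2},\qquad R=(A^2+\lambda^2I)^{1/2},\\
H=M^{-1/2}R^{-1}M^{-1/2},\qquad W=M+\xi^4H,\\
\Test(Q,B)=(I+\xi W)^{-1},\qquad X(Q,B)=\ip u{Hu}.
\end{gather*}
Here $M$ penalizes the directions rejected by $Q$, and $A$ is the part of $B$ visible through $Q$. The matrix $H$ penalizes the visible directions on which $A$ is small. The single number $X$ controls both the harm done to $u$ and the sensitivity to $a$.

\begin{lemma}\label{lem:test}
The filter $F=\Test(Q,B)$ has the following properties.
\begin{enumerate}
\item At most $\|B\|_F^2/\lambda^2$ eigenvalues of $F$ exceed $\xi$.
\item $\loss(F)\le\xi\big(1+\lambda^{-4}\loss(Q)+\xi^4X(Q,B)\big)$.
\item If $Q$ has speed at most $L$ and $\dot B=c\,uu^\top$, then $F$ has speed at most $L+|c|X(Q,B)$.
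\item For every filter $Q'$, $\dist(F,\Test(Q',B))\le\dist(Q,Q')$.
\item If $B'$ is symmetric and $\|M^{-1/2}(B-B')M^{-1/2}\|_F\le4\lambda^2$, then $\dist(F,\Test(Q,B'))\le\xi$.
\end{enumerate}
\end{lemma}

For a particular $a$, $X$ can be as large as $1/\lambda$. The next lemma bounds its average, even when the filter depends on $a$.

\begin{lemma}\label{lem:average}
Let $B(a)=B_0+ac\,uu^\top$ with $B_0$ symmetric and $|c|\le1$. Let $Q(a)$ be a smooth path of filters with speed at most $L(a)$. Then
\[
|c|\int_{-1}^1X(Q(a),B(a))\,da\le2+\log(3/\lambda)\Big(\pi+\int_{-1}^1L(a)\,da\Big).
\]
\end{lemma}

\paragraph{Step 3: An ideal process keeps the neuron for most $a$.}
A \emph{guess} consists of a coordinate $i_0\in[d]$ and a choice of ``even'' or ``odd'' for each $j\in[S]$. There are $dt$ guesses. Given a guess and a function $f$, define a symmetric operator $B_j[f]$ on tensors of order $n=2^j$ by
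\[
\ip z{B_j[f]z'}=\begin{cases}\ip{T_{2n}(f)}{z\otimes z'}&\text{if the choice for $j$ is even,}\\ \ip{T_{2n+1}(f)}{z\otimes z'\otimes e_{i_0}}&\text{if it is odd.}\end{cases}
\]
This is linear in $f$, and $\|B_j[f]\|_F\le\|f\|_2$. For $f_a=g+a\sigma(\ip w\cdot)$ we have
\[
B_j[f_a]=B_j[g]+ac_j\,w^{\otimes n}(w^{\otimes n})^\top,
\]
where $c_j$ is $\hat\sigma_{2n}$ or $\hat\sigma_{2n+1}\ip w{e_{i_0}}$. By regularity there is a guess, depending only on $\sigma$ and $w$, for which
\begin{equation}\label{eq:cj}
\gamma/(t^2\sqrt d)\le|c_j|\le1\qquad\text{for all }j\in[S].
\end{equation}
Fix this guess.

The \emph{ideal process} starts from $F_0=I_d$. At stage $j\in[S]$ it extends $F_0,\dots,F_{j-1}$, corrects the resulting family six times, takes the member $Q^{(j)}$ of order $2^j$, and sets
\[
F_j=\Test(Q^{(j)},B_j[f_a]),\qquad X_j=X(Q^{(j)},B_j[f_a]).
\]
All these objects are smooth functions of $a$.

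Put $L_0=0$ and $L_j=2^{13}L_{j-1}+|c_j|X_j$. By Lemmas~\ref{lem:extend}, \ref{lem:correct} and \ref{lem:test}(3) and induction, $Q^{(j)}$ has speed at most $2\cdot4^6L_{j-1}=2^{13}L_{j-1}$, and $F_0,\dots,F_j$ have speeds at most $L_j$. Write $\ell_j=\int_{-1}^1L_j\,da$. Lemma~\ref{lem:average} gives
\[
1+\ell_j\le3+2^{13}\ell_{j-1}+\log(3/\lambda)(\pi+2^{13}\ell_{j-1})\le\Lambda(1+\ell_{j-1}).
\]
Hence $\sum_j|c_j|\int_{-1}^1X_j\,da\le\ell_S\le\Lambda^S$. Define
\[
\mathcal E=\{a\in[-1,1]:X_j(a)>\xi^{-4}\text{ for some }j\in[S]\}.
\]
By Markov's inequality, \eqref{eq:cj} and \eqref{eq:params}, the measure of $\mathcal E$ is at most $\xi^4\Lambda^St^2\sqrt d/\gamma\le\delta$.

We claim that for $a\notin\mathcal E$,
\begin{equation}\label{eq:idealloss}
\loss(F_j)\le3\xi\qquad(0\le j\le S).
\end{equation}
This is clear for $j=0$. Suppose it holds before stage $j$. After extension, the losses are at most $\mu=48\xi$, and $4t^6\mu\le\xi^{1/2}$ by \eqref{eq:params}. Each correction replaces the bound $\mu$ by $4t^6\mu^2$, which squares the quantity $4t^6\mu$. After six corrections, $\loss(Q^{(j)})\le\xi^{32}=\lambda^4$. Lemma~\ref{lem:test}(2) now gives \eqref{eq:idealloss}.

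\paragraph{Step 4: The algorithm follows the ideal process.}
To \emph{truncate} a filter is to replace its eigenvalues that are at most $\xi$ by zero. This moves the filter a distance at most $-\log(1-\xi)\le2\xi$. Let $f(x)=\E[y\mid x]$. For each guess, the algorithm sets $\hat F_0=I_d$ and does the following for $j=1,\dots,S$.
\begin{enumerate}
\item[(a)] Extend $\hat F_0,\dots,\hat F_{j-1}$, and truncate each member of the family.
\item[(b)] Correct six times. Let $\hat Q$ be the member of order $2^j$, and let $\Pi$ be the orthogonal projection onto its range.
\item[(c)] Apply Lemma~\ref{lem:estimate} with fresh samples to each entry of $B_j[f]$ in an orthonormal basis of this range. This gives a symmetric $\hat B=\Pi\hat B\Pi$ with $\|\hat B-\Pi B_j[f]\Pi\|_F\le\lambda^2$. Abandon the guess if $\|\hat B\|_F>2$.
\item[(d)] Let $\hat F_j$ be the truncation of $\Test(\hat Q,\hat B)$.
\end{enumerate}

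We first bound the running time. Each $\hat F_j$ has rank at most $K$, by Lemma~\ref{lem:test}(1) and $d\le K$. The ranks after (a) are therefore at most $K^2/\xi$. By Lemma~\ref{lem:correct}, $\hat Q$ is explicit, and its size is bounded by a fixed polynomial in $t,d,K,1/\xi$ that does not depend on the sizes at earlier stages. All operators in the definition of $\Test(\hat Q,\hat B)$ preserve the range of $\Pi$ and are scalar on its orthogonal complement. There the value of the test is at most $(1+\xi\lambda^{-4})^{-1}\le\xi$, and it is truncated to zero. So (d) is a computation inside the range of $\Pi$, and $\hat F_j$ is explicit in terms of the same trains as $\hat Q$. By \eqref{eq:params}, all guesses and stages together take $\poly(1/\xi)$ samples and operations. Within this budget, all the estimates in (c) are accurate with probability at least $1-\delta/2$. We assume that they are, in which case no guess is abandoned.

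Now take the guess fixed in Step 3, and let $\eta_j=\max_{i\le j}\dist(\hat F_i,F_i)$. We show by induction that $\eta_j\le2^{16j}\xi$. This bound is at most $t^{16}\xi\le10^{-5}$, so (F2) applies throughout. By (F2) and Lemma~\ref{lem:extend}, the family produced in (a) is within $4\eta_{j-1}+2\xi$ of the ideal one. By (F2) and Lemma~\ref{lem:correct},
\[
\dist(\hat Q,Q^{(j)})\le2^{13}(4\eta_{j-1}+2\xi).
\]
The matrix $M=I+\lambda^{-4}(I-\hat Q)$ satisfies $\|M^{-1/2}\|\le1$ and $\|M^{-1/2}(I-\Pi)\|\le\lambda^2$. We will have $N\ge\lambda^{-2}$, so $\|f-f_a\|_2\le\lambda^2$. Therefore
\[
\|M^{-1/2}(\hat B-B_j[f_a])M^{-1/2}\|_F\le\|\hat B-\Pi B_j[f]\Pi\|_F+2\lambda^2\|B_j[f]\|_F+\|f-f_a\|_2\le4\lambda^2 .
\]
Items 4 and 5 of Lemma~\ref{lem:test}, and the truncation in (d), give
\[
\eta_j\le2^{13}(4\eta_{j-1}+2\xi)+3\xi\le2^{15}(\eta_{j-1}+\xi)\le2^{16j}\xi .
\]
This completes the induction. With \eqref{eq:idealloss}, we conclude that $\loss(\hat F_S)\le3\xi e^{\eta_S}\le1/16$ whenever $a\notin\mathcal E$.

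\paragraph{Step 5: Decoding.}
It remains to turn a filter into a list. We measure the tensor factors one at a time and look at the conditional state of the next factor, in the style of the de Finetti argument of \cite{BH13}.

\begin{lemma}\label{lem:decode}
Let $F$ be an explicit filter of order $t\ge700\,\epsilon^{-2}\log(8K)$ and rank at most $K$. In time polynomial in its size, $K$ and $\log(2/\delta)$, one can compute a list of unit vectors with the following property. If $\loss(F)\le1/16$, then with probability at least $1-\delta/2$ the list contains a vector within $\epsilon$ of $w$.
\end{lemma}

The algorithm applies this lemma to $\hat F_S$ for every guess that was not abandoned, and outputs the union of the lists. If $a\notin\mathcal E$, it succeeds with probability at least $1-\delta$.

\paragraph{Step 6: Choice of parameters.}
Let $p=\log(1/\epsilon)$, so that $\log p\ge1$. For a large constant $C_1$, put
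\[
\kappa=C_1\Big(\log\frac d{\gamma\delta}+p\log p\Big),\qquad\xi=e^{-\kappa},
\]
and let $t$ be the least power of two satisfying the first condition in \eqref{eq:params}. Then $S=O(p+\log\kappa)$ and $\log\Lambda=O(\log\kappa)$, with absolute implied constants. Hence
\[
\log(10^5t^{16})+S\log\Lambda=O(p\log\kappa+\log^2\kappa).
\]
Since $\kappa\ge C_1p\log p$ and $\kappa/\log\kappa$ is increasing in this range, $\kappa/\log\kappa\ge C_1p/(\log C_1+2)$. So the last display is at most $\kappa$ when $C_1$ is large enough, and \eqref{eq:params} holds. For a large enough $C$, both the running time $\poly(1/\xi)$ and $\lambda^{-2}$ are at most $N$. This proves Theorem~\ref{thm:find}.\qed

\section{Agnostic Learning via List Recovery}\label{sec:learn}

Since $g$ is arbitrary in Theorem~\ref{thm:find}, each neuron of a network may regard all the others as noise. This is why no assumption on the hidden layer is needed.

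\begin{theorem}\label{thm:net}
Consider the model of Section~\ref{sec:model}, and let $\epsilon\in(0,1/16]$ and $\delta\in(0,1)$. There is an algorithm that is given only $d,k,\rho,\epsilon,\delta$ and uses
\[
\Big(\frac{dk\rho}\delta\Big)^{O(1)}\Big(\frac1\epsilon\Big)^{O(\log\log(1/\epsilon))}
\]
samples and operations. With probability at least $1-\delta$ over the output weights, the samples and its own randomness, it returns a two-layer $\relu$ network $\hat f$ with $O(1/\epsilon)$ units such that
\[
\E(y-\hat f(x))^2\le\OPT+\epsilon .
\]
\end{theorem}

The proof, in Appendix~\ref{app:thms}, uses the list from Theorem~\ref{thm:find} in place of random features. What remains is a convex problem in the output layer.

\begin{remark}
The noise $\zeta$ may be the output of a network of any depth and size that is built on top of the same $k$ hidden units. Suppose, then, that the first-layer units of a deep network have skip connections to the output, and that only the weights of these connections are perturbed. The proof of Theorem~\ref{thm:net} lists, to accuracy $\epsilon$, the directions of all first-layer units with $|b_j|\le2\sqrt{\log(1/\epsilon)}$. Its running time does not depend on the rest of the network.
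\end{remark}

For classification we can leave the target alone and vary the strength of the noise. Let $h(x)=\sign(\ip wx-b)$ with $\|w\|=1$, and let $\nu:\RR^d\to[0,1]$ be any measurable function. At \emph{noise strength} $\theta$, the label is $-h(x)$ with probability $\theta\nu(x)$, and $h(x)$ otherwise. The case $\theta=1$ is the general agnostic problem. We count the two constant classifiers as halfspaces.

\begin{theorem}\label{thm:half}
Let $\epsilon\in(0,1/16]$ and $\delta\in(0,1)$. There is an algorithm that is given only $d,\epsilon,\delta$, uses $(d/\delta)^{O(1)}(1/\epsilon)^{O(\log\log(1/\epsilon))}$ samples and operations, and has the following property. For every $h$ and $\nu$, and every $\theta\in[1/2,1]$ outside a set of measure at most $\delta$, with probability at least $1-\delta$ it returns a halfspace $\hat h$ such that
\[
\PP(\hat h(x)\ne y)\le\PP(h(x)\ne y)+\epsilon .
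\]
\end{theorem}

Thus any hard instance becomes easy, with high probability, once its flip probabilities are all multiplied by a random number in $[1-d^{-10},1]$. The proof is in Appendix~\ref{app:thms}.

\appendix
\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:regular}}
Both functions have variance at most one, so $|\hat\sigma_n|\le1$. Let $\phi$ be the Gaussian density. Integration by parts gives, for $n\ge2$,
\[
\hat\sigma_n=\frac{\phi(b)h_{n-2}(b)}{\sqrt{n(n-1)}}\quad\text{for }\relu(z-b),\qquad\hat\sigma_n=\frac{2\phi(b)h_{n-1}(b)}{\sqrt n}\quad\text{for }\sign(z-b).
\]
Evaluate all Hermite polynomials at $b$. The Christoffel--Darboux formula and the three-term recurrence give
\[
1\le\sum_{i=0}^ph_i^2=(p+1)(h_p^2+h_{p+1}^2)-b\sqrt{p+1}\,h_ph_{p+1}\le(p+1)(1+|b|)(h_p^2+h_{p+1}^2).
\]
Take $p=2n-2$ in the first case and $p=2n-1$ in the second. Then $\max(|h_p|,|h_{p+1}|)\ge(4n(1+|b|))^{-1/2}$, and so
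\[
\max(|\hat\sigma_{2n}|,|\hat\sigma_{2n+1}|)\ge\frac{\phi(b)}{6n^{3/2}\sqrt{1+|b|}}\ge\frac{e^{-b^2}}{20n^2}.
\]
The last step uses $\sqrt{1+|b|}\le e^{|b|/2}\le e^{1/8+b^2/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:estimate}}
Let $m=n^2$. Given a sample $(x,y)$, draw independent standard Gaussian vectors $z_1,\dots,z_m$, with average $\bar z$, and put $x_i=x/\sqrt m+z_i-\bar z$. The $x_i$ are independent standard Gaussian vectors, $x=m^{-1/2}\sum_ix_i$, and $\E[y\mid x_1,\dots,x_m]=f(x)$. Let
\[
\Psi=\binom mn^{-1/2}\sum_{i_1<\dots<i_n}\ip Z{x_{i_1}\otimes\cdots\otimes x_{i_n}} .
\]
Terms with different index sets are orthogonal, so $\E\Psi^2=\|Z\|^2\le1$. Gaussian integration by parts gives
\[
\E\big[f(x)\,x_{i_1}\otimes\cdots\otimes x_{i_n}\big]=m^{-n/2}\sqrt{n!}\;T_n(f)
\]
for polynomials $f$, and by density for all $f\in L^2$. Hence $\E y\Psi=\beta\ip{T_n(f)}Z$, where $\beta^2=\prod_{i<n}(1-i/m)\ge1/2$.

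Let $\bar y$ be $y$ clipped to $[-4/\tau,4/\tau]$. Then $|y-\bar y|\le\tau y^2/4$, so $|\E(y-\bar y)\Psi|\le\tau/4$. Thus $\bar y\Psi/\beta$ has bias at most $\tau/2$ and variance at most $32/\tau^2$. By Chebyshev's inequality, an average over $O(\tau^{-4}\delta^{-1})$ samples suffices.

Finally, the sum defining $\Psi$ equals $U_{n,m}$ for the recurrence $U_{l,i}=U_{l,i-1}+U_{l-1,i-1}\Gamma_l(x_i)$, with $U_{0,i}=1$ and $U_{l,0}=0$ for $l\ge1$. So $\Psi$ is computed in polynomial time.\qed

\subsection{Proof of Lemma~\ref{lem:product}}
Let $Y_i=I-Q_i$, and note that $Y_i\preceq I-Q_i^2\preceq2Y_i$. Fix a vector $z$. Define a forward pass by $z_0=z$ and $z_i=Q_iz_{i-1}$, and a backward pass by $y_p=Vz$ and $y_{i-1}=Q_iy_i$. Put $\Delta=\|z\|^2-\|Vz\|^2$. Telescoping gives
\[
\sum_i\|Y_i^{1/2}z_{i-1}\|^2\le\Delta,\qquad\sum_i\|Y_i^{1/2}y_i\|^2\le\|Vz\|^2-\|V^\top Vz\|^2\le\Delta .
\]
The last inequality holds because $P-P^2\preceq I-P$ for $P=V^\top V$. By \eqref{eq:cs} and the Cauchy--Schwarz inequality,
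\[
|\dot\Delta|=2\Big|\sum_i\ip{y_i}{\dot Y_iz_{i-1}}\Big|\le2L\Delta .
\]
This is the bound on the speed.

For the loss, let $z$ be the tensor power of $w$. Then $\|Y_iz\|\le\|Y_i^{1/2}z\|\le\sqrt\mu$. Since $z_i-z=Q_i(z_{i-1}-z)-Y_iz$, we get $\|z_i-z\|\le i\sqrt\mu$, and hence $\|Y_i^{1/2}z_{i-1}\|\le i\sqrt\mu$. Therefore
\[
\Delta=\sum_i\ip{z_{i-1}}{(I-Q_i^2)z_{i-1}}\le2\mu\sum_{i\le p}i^2\le2p^3\mu .
\]
This is the bound on the loss.\qed

\subsection{Proof of Lemma~\ref{lem:extend}}
The bounds on speed and loss are Lemma~\ref{lem:product} with $p=2$. For the trace, write $F=F_i$, and split the $m$ factors into consecutive blocks of lengths $m-s$, $2s-m$ and $m-s$. Let $J$ and $J'$ be the partial traces of $F^2$ over its first and its last $m-s$ factors, respectively. Both are positive semidefinite operators on the middle block, with trace at most $r$. Hence
\[
\tr Q_m=\tr\big[(F^2\otimes I)(I\otimes F^2)\big]=\tr(JJ')\le r^2 .
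\]

Suppose that $F$ is given by trains $Z_\alpha$. Cutting $Z_\alpha$ before its last $m-s$ factors writes it as $\sum_pZ'_{\alpha p}\otimes Z''_{\alpha p}$, where $p$ runs over one bond index. The range of $V^\top=(F\otimes I)(I\otimes F)$, and therefore that of $Q_m$, lies in the span of the polynomially many trains $Z_\beta\otimes Z''_{\alpha p}$. Applying $F\otimes I$ or $I\otimes F$ to a train takes polynomial time. So the matrix of $Q_m$ on this span can be computed in polynomial time.\qed

\subsection{Proof of Lemma~\ref{lem:correct}}
We have $D_m=(V_{m-1}\otimes I_d)^\top(I-Q_m^2)(V_{m-1}\otimes I_d)\succeq0$, and likewise $D_m'\succeq0$. In particular $Q_m^+\succeq0$. The identities $I-P_m=\sum_{i\le m}D_i\otimes I$ and $I-P'_m=\sum_{j\le m}I\otimes D'_j$ give three expressions for $Y=I-Q_m^+$:
\begin{equation}\label{eq:three}
Y=\sum_{i=1}^mD_i\otimes(I-P'_{m-i})=\sum_{\substack{i,j\ge1\\i+j\le m}}D_i\otimes I\otimes D'_j=\sum_{j=1}^m(I-P_{m-j})\otimes D'_j .
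\end{equation}
So $Y\succeq0$, and $Q_m^+$ is a filter.

By Lemma~\ref{lem:product}, all $P_i$ and $P_i'$ have speed at most $2L$ and loss at most $2n^3\mu$. The first expression in \eqref{eq:three} gives
\[
\loss(Q_m^+)=\sum_i\ip{w^{\otimes i}}{D_iw^{\otimes i}}\loss(P'_{m-i})\le\loss(P_m)\cdot2n^3\mu\le4n^6\mu^2 .
\]
For the speed, differentiate the middle expression in \eqref{eq:three}. In each of the two resulting sums, add up the differentiated factors first. This gives
\[
\dot Y=\sum_iD_i\otimes(-\dot P'_{m-i})+\sum_j(-\dot P_{m-j})\otimes D'_j .
\]
Tensoring with a positive semidefinite matrix preserves the order $\preceq$. So the first sum lies between $-2LY$ and $2LY$ by the first expression in \eqref{eq:three}, and the second does so by the third expression. The speed is therefore at most $4L$.

Let $U_i$ and $U_i'$ be the ranges of $P_i$ and $P_i'$. They have dimension at most $r$, and
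\[
U_i\subset U_{i-1}\otimes\RR^d,\qquad U'_i\subset\RR^d\otimes U'_{i-1}.
\]
The range of $Q_m^+$ lies in $\sum_{i=1}^mU_{i-1}\otimes\RR^d\otimes U'_{m-i}$, which has dimension at most $ndr^2$.

It remains to compute $Q_m^+$. Suppose that we have $V_{i-1}=\sum_\alpha y_\alpha v_\alpha^\top$, where $(v_\alpha)$ is an orthonormal basis of $U_{i-1}$ and the $y_\alpha$ are combinations of the trains of $Q_{i-1}$. Then
\[
V_i=\sum_{\alpha,p}Q_i(y_\alpha\otimes e_p)\,(v_\alpha\otimes e_p)^\top .
\]
A singular value decomposition puts $V_i$ in the same form, and expresses the new basis in terms of the $v_\alpha\otimes e_p$. These successive coefficient arrays present each basis vector of $U_i$ as a train of bond dimension at most $r$. The same applies to $U_i'$. Thus $Q_m^+$ is obtained in polynomial time in terms of at most $ndr^2$ trains $v\otimes e_p\otimes v'$, each of bond dimension at most $r$.\qed

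\subsection{Proof of Lemma~\ref{lem:test}}
\paragraph{1.} Since $\|A\|_F\le\|B\|_F$, at most $\|B\|_F^2/\lambda^2$ eigenvalues of $A$ lie outside $[-\lambda,\lambda]$. If $M^{-1/2}z$ is orthogonal to the corresponding eigenvectors, then
\[
\ip z{Wz}\ge\ip z{Mz}+\frac{\xi^4}{\sqrt2\lambda}\ip z{M^{-1}z}\ge\xi^{-2}\|z\|^2 ,
\]
by the inequality between arithmetic and geometric means and $\lambda=\xi^8$. By the min-max principle, at most $\|B\|_F^2/\lambda^2$ eigenvalues of $W$ are below $\xi^{-2}$. All the others give eigenvalues of $F$ that are at most $\xi$.

\paragraph{2.} This follows from $I-F\preceq\xi W$.

\paragraph{3, 4 and 5.} We have $I-F=(I+(\xi W)^{-1})^{-1}$ and $W=M+\xi^4H$. By (F1), it is enough to bound the Thompson distance or speed of $M$ and $H$.

First keep $B$ fixed. The identity
\[
H^{-1}=M^{1/2}RM^{1/2}=M\,\#\,(BM^{-1}B+\lambda^2M)
\]
shows that $M$ and $H$ are built from $I-Q$ and constant matrices by the operations in (F1). This proves item 4. It also shows that the variation of $Q$ contributes at most $L$ to the speed in item 3.

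Now keep $Q$ fixed, so that only $R$ varies. Work in an eigenbasis of $A$, with eigenvalues $\beta_i$, and let $r_i=(\beta_i^2+\lambda^2)^{1/2}$. Differentiating $R^2=A^2+\lambda^2I$ gives
\begin{equation}\label{eq:Rdot}
\dot R_{ij}=\frac{\beta_i+\beta_j}{r_i+r_j}\dot A_{ij},\qquad\text{so}\qquad|\dot R_{ij}|\le|\dot A_{ij}| .
\end{equation}
In item 3, $\dot A=c\,vv^\top$ with $v=M^{-1/2}u$. The speed of $R$ is therefore at most
\[
\|R^{-1/2}\dot RR^{-1/2}\|_F\le|c|\sum_i\frac{v_i^2}{r_i}=|c|X(Q,B).
\]
Adding the two contributions proves item 3.

For item 5, let $R'$ correspond to $B'$. Integrating \eqref{eq:Rdot} along the segment from $B$ to $B'$ gives $\|R-R'\|_F\le4\lambda^2$. Since $R,R'\succeq\lambda I$, their Thompson distance is at most $\log(1+4\lambda)\le\xi$.\qed

\subsection{Proof of Lemma~\ref{lem:average}}
The path $M(a)$ has speed at most $L(a)$. Put $v=M^{-1/2}u$. For $r>0$, let
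\[
z=(B-irM)^{-1}u,\qquad G_r=u^\top z=v^\top(A-irI)^{-1}v .
\]
Then
\[
\im G_r=r\,v^\top(A^2+r^2I)^{-1}v=r\|M^{1/2}z\|^2>0 .
\]
The matrix $B-irM$ equals its transpose, so differentiation in $a$ gives
\[
\dot G_r=-z^\top(c\,uu^\top-ir\dot M)z=-cG_r^2+ir\,z^\top\dot Mz .
\]
By \eqref{eq:cs}, the last term has modulus at most $L\im G_r\le L|G_r|$. Divide by $G_r$ and take imaginary parts to get
\[
\Big|\frac d{da}\arg G_r+c\,\im G_r\Big|\le L .
\]
The argument of $G_r$ stays in $(0,\pi)$. Integrating over $a$ therefore gives, for every $r>0$,
\begin{equation}\label{eq:wegner}
|c|\int_{-1}^1\im G_r\,da\le\pi+\int_{-1}^1L\,da .
\end{equation}
Let $r(s)=(\lambda^2+s^2)^{1/2}$. Since $\|v\|\le1$,
\[
X=v^\top(A^2+\lambda^2I)^{-1/2}v=\frac2\pi\int_0^\infty v^\top(A^2+r(s)^2I)^{-1}v\,ds\le1+\int_0^1\frac{\im G_{r(s)}}{r(s)}\,ds .
\]
Integrate over $a$, and use \eqref{eq:wegner} and $\int_0^1ds/r(s)\le\log(3/\lambda)$.\qed

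\subsection{Proof of Lemma~\ref{lem:decode}}
If $F=0$, output the empty list. Otherwise let $\Pi$ be the orthogonal projection onto the range of $F$. For $z_1,\dots,z_t\in\RR^d$, write $\mathbf z=z_1\otimes\cdots\otimes z_t$. All densities and integrals below are with respect to the standard Gaussian measure, under which $\mathbf z$ has second moment $I$. So $p=\ip{\mathbf z}{\Pi\mathbf z}/\tr\Pi$ is a probability density. It factors into conditional densities as
\[
p=\prod_{i=1}^t\ip{z_i}{\Sigma_iz_i}.
\]
Here the $d\times d$ matrix $\Sigma_i\succeq0$ is obtained from $\Pi$ by contracting its first $i-1$ factors with $z_1,\dots,z_{i-1}$ on both sides, tracing out its last $t-i$ factors, and normalizing to trace one. If the trace is zero, set $\Sigma_i=I_d/d$.

Each $\Sigma_i$ is computable in polynomial time, so we can sample $z_1,\dots,z_t$ from $p$ one at a time. To draw $z_i$, pick an eigenvector of $\Sigma_i$ with probability equal to its eigenvalue. Give that coordinate a $\chi_3$ law with a random sign, and make the other coordinates standard Gaussian. A \emph{trial} draws one such sequence and lists both signs of a top eigenvector of each $\Sigma_i$.

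Suppose that $\|\Sigma_i-ww^\top\|_F\le\epsilon/3$. Then the top eigenvalue is at least $1-\epsilon/3$. Projecting the eigenvalue equation onto $w^\perp$ shows that a unit top eigenvector has a component of norm at most $2\epsilon/3$ there. One of its two signs is then within $\epsilon$ of $w$. So a trial succeeds outside the event
\[
\mathcal B=\{\|\Sigma_i-ww^\top\|_F>\epsilon/3\text{ for all }i\}.
\]

We compare $p$ with the density $q=\ip{\mathbf z}u^2=\prod_i\ip{z_i}w^2$, where $u=w^{\otimes t}$. For one factor we use the fourth-moment argument of \cite{AE07}. If $J$ is symmetric with trace zero and $z$ is standard Gaussian, then $\ip z{Jz}$ has second moment $2\|J\|_F^2$ and fourth moment at most $60\|J\|_F^4$. By H\"older's inequality, $\E|\ip z{Jz}|\ge\|J\|_F/3$. Thus, when $\|\Sigma_i-ww^\top\|_F>\epsilon/3$, the densities $\ip z{\Sigma_iz}$ and $\ip zw^2$ are at total variation distance at least $\epsilon/18$. The integral of their geometric mean is then at most $(1-(\epsilon/18)^2)^{1/2}\le e^{-\epsilon^2/648}$. Integrating out $z_t,\dots,z_1$ in turn gives
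\begin{equation}\label{eq:affinity}
\int_{\mathcal B}\sqrt{pq}\le e^{-\epsilon^2t/648}\le\frac1{8K}.
\end{equation}

Now assume that $\loss(F)\le1/16$. Then $\|\Pi u\|^2\ge15/16$, and $\tilde u=\Pi u/\|\Pi u\|$ satisfies $\|u-\tilde u\|^2\le1/8$. Also $p\ge\ip{\mathbf z}{\tilde u}^2/K$. Let $\Omega=\{p\ge q/(4K)\}$. Outside $\Omega$ we have $|\ip{\mathbf z}{\tilde u}|<|\ip{\mathbf z}u|/2$, and hence $q\le4\ip{\mathbf z}{u-\tilde u}^2$. It follows that $\int_{\Omega^c}q\le1/2$. On $\Omega$ we have $q\le2\sqrt K\sqrt{pq}$, so \eqref{eq:affinity} gives $\int_{\Omega\cap\mathcal B}q\le1/4$. Therefore
\[
\int_{\mathcal B^c}p\ \ge\ \frac1{4K}\int_{\Omega\setminus\mathcal B}q\ \ge\ \frac1{16K}.
\]
It suffices to run $\lceil16K\log(2/\delta)\rceil$ independent trials.\qed

\section{Proofs of the Learning Theorems}\label{app:thms}

\subsection{Proof of Theorem~\ref{thm:net}}
Let $\epsilon_1=\epsilon/20$, $b_0=2\sqrt{\log(1/\epsilon_1)}$, $\gamma=\epsilon_1^4/20$ and $\delta_1=\delta/(2k(\rho+1))$. Run the algorithm of Theorem~\ref{thm:find} with parameters $\gamma,\delta_1,\epsilon_1$, and let $\mathcal L$ be its list.

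Fix $j$ with $|b_j|\le b_0$, and condition on all output weights other than $a_j$. Then
\[
\E[y\mid x]=g(x)+a_j\relu(\ip{w_j}x-b_j),\qquad g(x)=\E[\zeta\mid x]+\sum_{l\ne j}a_l\relu(\ip{w_l}x-b_l).
\]
The function $g\in L^2$ does not depend on $a_j$, and $\relu(\cdot-b_j)$ is $\gamma$-regular by Lemma~\ref{lem:regular}. The weight $a_j$ falls in the exceptional set with probability at most $\rho\delta_1$. By a union bound, with probability at least $1-\delta/2$ the list $\mathcal L$ contains a vector within $\epsilon_1$ of $w_j$ for every $j$ with $|b_j|\le b_0$. Assume that it does.

Put $\psi_{v,\beta}(x)=\relu(\ip vx-\beta)-\relu(-\beta)$, so that $|\psi_{v,\beta}(x)|\le|\ip vx|$. Let $\mathcal G$ be an $\epsilon_1$-grid of $[-b_0,b_0]$, and let $\mathcal C$ be the convex class of functions
\[
c+\ip lx+\sum_{v\in\mathcal L,\,\beta\in\mathcal G}\alpha_{v,\beta}\psi_{v,\beta}(x),\qquad|c|\le2,\quad\|l\|\le1,\quad\|\alpha\|_1\le1 .
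\]
Write a minimizer in the definition of $\OPT$ as $f^*=c^*+\sum_j\alpha_j^*\psi_{w_j,b_j}$. Optimality gives $\E f^*=\E y$, so $|c^*|\le2$. It also gives $\OPT\le\E y^2\le1$. We approximate each unit in $L^2$ as follows.
\begin{itemize}
\item If $|b_j|\le b_0$, then $\psi_{w_j,b_j}$ is within $3\epsilon_1$ of some $\psi_{v,\beta}$ with $v\in\mathcal L$ and $\beta\in\mathcal G$.
\item If $b_j>b_0$, then it is within $\epsilon_1$ of zero, because $\E\,\relu(z-b)^2\le e^{-b^2/2}$ for $b\ge0$.
\item If $b_j<-b_0$, then it equals $\ip{w_j}x+\relu(b_j-\ip{w_j}x)$, and so it is within $\epsilon_1$ of $\ip{w_j}x$.
\end{itemize}
Hence some member of $\mathcal C$ is within $3\epsilon_1$ of $f^*$. Its squared error is at most $\OPT+6\epsilon_1+9\epsilon_1^2\le\OPT+\epsilon/2$.

The squared error is a quadratic function of $(c,l,\alpha)$. Its coefficients are expectations of products of two of the variables $y$, $1$, $\ip{e_i}x$ and $\psi_{v,\beta}(x)$, and each such product has second moment at most $3$. By Chebyshev's inequality, polynomially many fresh samples estimate all of them to within $\epsilon/(8(4+\sqrt d)^2)$, with probability at least $1-\delta/2$. The empirical error is then within $\epsilon/8$ of the true error throughout $\mathcal C$, and all members of $\mathcal C$ have empirical $L^2$ norm at most $5$.

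On a convex set of bounded diameter, $m$ steps of the Frank--Wolfe method minimize a squared distance to within $O(1/m)$ \cite[Theorem~1]{Jag13}. We apply it to the empirical error on $\mathcal C$, starting from zero. Each step adds at most one nonzero coordinate to $\alpha$. After $O(1/\epsilon)$ steps we have an $\hat f$ whose empirical error is within $\epsilon/4$ of the minimum, so its true error is at most $\OPT+\epsilon$. The affine part of $\hat f$ costs two more units, since $s=\relu(s)-\relu(-s)$.\qed

\subsection{Proof of Theorem~\ref{thm:half}}
Let $\epsilon_1=(\epsilon/6)^2$, and define $b_0$, $\gamma$ and $\mathcal G$ from $\epsilon_1$ as above. Let $N$ be the bound of Theorem~\ref{thm:find} for the parameters $\gamma,\delta/2,\epsilon_1$. For each $\theta'$ in a $1/(2N)$-grid of $[1/2,1]$, run that algorithm on the labels $y/(2\theta')\in[-1,1]$. Let $\mathcal L$ be the union of the lists. The candidates are the two constants and the halfspaces $\sign(\ip vx-\beta)$ with $v\in\mathcal L$ and $\beta\in\mathcal G$.

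If $|b|>b_0$, then a constant disagrees with $h$ with probability at most $e^{-b_0^2/2}\le\epsilon/2$. Otherwise $\sign(\cdot-b)$ is $\gamma$-regular, and
\[
\E\Big[\frac y{2\theta}\,\Big|\,x\Big]=-\nu(x)h(x)+a\,h(x),\qquad a=\frac1{2\theta}\in[1/2,1].
\]
The function $g=-\nu h$ does not depend on $\theta$. Since $|da/d\theta|\ge1/2$, the values of $\theta$ for which $a$ is exceptional have measure at most $\delta$. For any other $\theta$, the nearest grid point satisfies $|1/(2\theta')-1/(2\theta)|\le1/N$, so Theorem~\ref{thm:find} applies to that run. With probability at least $1-\delta/2$, some candidate then has $\|v-w\|\le\epsilon_1$ and $|\beta-b|\le\epsilon_1$. It disagrees with $h$ with probability at most
\[
\PP\big(|\ip wx-b|\le2\sqrt{\epsilon_1}\big)+\PP\big(|\ip{v-w}x|>\sqrt{\epsilon_1}\big)\le3\sqrt{\epsilon_1}=\epsilon/2 .
\]
Finally, use fresh samples to estimate the errors of all candidates to within $\epsilon/4$, with probability at least $1-\delta/2$, and return the best candidate.\qed

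\end{document}
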